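# The exact minimax risk of Schrödinger potential estimation in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to estimate the Schrödinger potential between the standard Gaussian law and an arbitrary sub-Gaussian target in $\mathbb R^d$. No parametric or smoothness assumption is made. For an Ornstein–Uhlenbeck reference process with rate $b$ and large horizon $T$, and a target with variance proxy $\mathtt v^2$, the problem is governed by $\kappa\approx d\,\mathtt v^4e^{-4bT}$. The minimax Kullback–Leibler risk for the initial potential equals $(\sqrt\kappa/4-\sqrt{\log n})_+^2$ to leading order, so the sample complexity is $e^{(1+o(1))\kappa/16}$. An empirical risk minimizer attains this risk, while Sinkhorn estimators need $e^{\Omega(\sqrt{\kappa d})}$ samples. The proof rests on a structure theorem: after strong Gaussian smoothing, every sub-Gaussian law is close to a mixture of centred Gaussians. The same theorem gives the exact minimax risk $(\kappa/16-\log n)_+$ of a diffusion model at high noise.

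## 1 Introduction

The Schrödinger bridge between two laws is the process with these endpoint marginals that is closest in relative entropy to a reference diffusion [Léonard, 2014]. Its endpoints have the joint law
$$\pi^*(\mathrm dx,\mathrm dy)=\mathsf q(y\,|\,x)\,\nu_0(\mathrm dx)\,\nu_T(\mathrm dy),$$
where $\mathsf q$ is the transition density of the reference over $[0,T]$ and $\nu_0,\nu_T$ are the Schrödinger potentials. In generative modelling the initial law is $\gamma=\mathcal N(0,I_d)$, and the target $\mu$ is known only through an i.i.d. sample $Y_1,\dots,Y_n$.

Anonymous [2025] studied this problem for an Ornstein–Uhlenbeck reference with rate $b$ and a sub-Gaussian target. That paper bounds the excess risk of an empirical risk minimizer over a parametric class of potentials when $bT\geqslant 5+\log d$. It does not bound the approximation error and gives no lower bound. Hence it leaves open what the potential costs under sub-Gaussianity alone, and how that cost grows as the horizon is shortened. The second question matters because a short horizon is a principal reason to prefer a bridge to a diffusion model.

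We answer both questions. The terminal potential contains the target density as a factor, so it cannot be estimated without further assumptions. We therefore estimate $\nu_0$. It determines the backward dynamics on all of $[0,T]$, and it converts any density estimate into a terminal potential, with errors that add (see (3)).

**Contribution** Let $\kappa=d\,\mathtt v^4/(2\sinh bT)^4$, and suppose that $\log d\ll\kappa\ll d$.

- We show that the minimax Kullback–Leibler (KL) risk over sub-Gaussian targets is
$$\Big(\frac{\sqrt\kappa}{4}-\sqrt{\log n}\Big)_+^2+o(\kappa).$$
Theorem 1 is a non-asymptotic form of this statement.
- We prove that a sub-Gaussian law observed through strong Gaussian noise is, to leading order, a mixture of centred Gaussians (Theorem 2).
- We show that Sinkhorn estimators are exponentially suboptimal, even for a Gaussian target (Theorem 3).
- We find the exact minimax risk of a diffusion model stopped at a high noise level (Theorem 4).

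**Paper structure** Section 2 reviews the literature and Section 3 fixes the notation. The results are stated in Section 4, and Section 5 outlines the main proof. Complete proofs are in Appendices A–D.

## 2 Related work

**Empirical risk minimization** Korotin et al. [2024], Anonymous [2025] and Puchkin et al. [2026] bound the estimation error within a fixed class of potentials. Puchkin et al. [2025] and Belomestny et al. [2026] also control the approximation error, with rates that deteriorate quickly with $d$. Patarusau et al. [2026] avoid this for targets near a low-dimensional subspace and note that lower bounds are open.

**Sinkhorn estimators** In fixed dimension, entropic transport between empirical measures converges at a parametric rate [Mena and Niles-Weed, 2019, Rigollet and Stromme, 2025]. Pooladian and Niles-Weed [2024] use it to estimate bridges. Leung et al. [2026] prove that, for fixed $d$, it is minimax optimal up to logarithms jointly in $n$ and the regularization. Theorem 3 shows that the picture changes in high dimension.

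**Diffusion models** Goldfeld et al. [2020] and Wibisono et al. [2024] give rates for smoothed laws and scores, with exponential dependence on $d$. Biroli et al. [2024] use the random energy model of Derrida [1981] to find the time at which the empirical score collapses onto the sample. In our notation this is $\log n\approx d\,\mathtt v^2e^{-2bT}/2$. Our lower bounds also use a random energy model, built from covariance matrices instead of data points.

**Decompositions of measures** Typical low-dimensional projections of a high-dimensional law are nearly Gaussian [Diaconis and Freedman, 1984], and a sub-Gaussian vector is a sum of boundedly many dependent Gaussian vectors [Hua et al., 2026]. Theorem 2 instead concerns the full $d$-dimensional law in relative entropy. Its proof follows the pinning strategy of Montanari [2008], Raghavendra and Tan [2012] and Eldan [2020], with posterior replicas as the conditioning variables. We also use soft covering [Han and Verdú, 1993] and a damped Sinkhorn iteration similar in spirit to that of Mensch and Peyré [2020].

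## 3 Preliminaries and notations

**Ornstein–Uhlenbeck process** The reference solves $\mathrm dX_\tau=-bX_\tau\,\mathrm d\tau+\sqrt{2b}\,\mathrm dW_\tau$. The only term of $\log\mathsf q(y\,|\,x)$ involving both variables is $\langle x,y\rangle/(2\sinh bT)$. We divide the data by $\mathtt v$ and set
$$\theta=\frac{\mathtt v}{2\sinh bT},\qquad t=\theta^2,\qquad \kappa=t^2d .$$
The target then belongs to the class $\mathcal S$ of laws with $\mathbb Ee^{\langle u,Y\rangle}\leqslant e^{|u|^2/2}$ for all $u$. In particular $\mathbb E|Y|^2\leqslant d$.

Write a candidate initial potential as $e^{-\varphi(x)}\gamma(\mathrm dx)/\mathsf q(0\,|\,x)$ with $\varphi\in L_1(\gamma)$. It defines the backward kernel
$$\pi^\varphi(\mathrm dx\,|\,y)\propto e^{-\varphi(x)+\theta\langle x,y\rangle}\gamma(\mathrm dx).$$

**Loss and duality** Our loss is
$$\mathcal L_\mu(\varphi)=\int\mathsf{KL}\big(\pi^*(\cdot\,|\,y),\pi^\varphi(\cdot\,|\,y)\big)\,\mu(\mathrm dy),$$
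with value $+\infty$ if the kernel cannot be normalized. This is the KL divergence on path space between the bridge and the process run backward from $\mu$ with the candidate potential.

Throughout, $Z\sim\gamma$ is independent of everything else. From now on $X_s=\sqrt s\,Y+Z$ denotes an observation of $Y\sim\mu$ with signal-to-noise ratio $s$. The coupling $\pi^*$ minimizes the KL divergence to the law of $(X_t,Y)$ among couplings $(X,Y)$ of $\gamma$ and $\mu$. The minimum is
$$V(\mu)=\min\Big\{I(X;Y)-\theta\,\mathbb E\langle X,Y\rangle+\tfrac t2\mathbb E|Y|^2\Big\},\tag{1}$$
where $I$ is mutual information. The functional $V$ is convex and at most $td/2$. Expanding the logarithm in the definition of the loss gives
$$\mathcal L_\mu(\varphi)=V(\mu)-J_\mu(\varphi),\qquad J_\mu(\varphi)=-\int\varphi\,\mathrm d\gamma-\int\log\mathbb Ee^{-\varphi(\theta y+Z)}\,\mu(\mathrm dy).\tag{2}$$

Let $\widehat\mu$ be any estimate of $\mu$, and let $\widehat\pi$ be obtained from $\widehat\mu(\mathrm dy)\pi^\varphi(\mathrm dx\,|\,y)$ by resetting the first marginal to $\gamma$. Then $\widehat\pi$ is the endpoint law of a Doob transform of the reference started at $\gamma$. By the chain rule,
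$$\mathsf{KL}(\pi^*,\widehat\pi)\leqslant\mathsf{KL}(\mu,\widehat\mu)+\mathcal L_\mu(\varphi).\tag{3}$$

**Known results** We use Prékopa's theorem that marginals of log-concave functions are log-concave, together with the following facts.

- **(F1)** $\log\int e^f\mathrm d\eta=\sup_\zeta\{\int f\,\mathrm d\zeta-\mathsf{KL}(\zeta,\eta)\}$ (Donsker–Varadhan).
- **(F2)** For a cost $0\leqslant c\in L_1(\eta\otimes\zeta)$, the functional $\int c\,\mathrm d\pi+\mathsf{KL}(\pi,\eta\otimes\zeta)$ has a unique minimizer among couplings. It is the only coupling with density $e^{f(x)+g(y)-c(x,y)}$, and $f,g$ are integrable [Nutz, 2021, Theorem 4.2].
- **(F3)** If $\eta$ has density $e^{-W}$ with $\nabla^2W\succeq\alpha I$, then [Bakry et al., 2014]
$$\operatorname{Var}_\eta f\leqslant\frac1\alpha\int|\nabla f|^2\mathrm d\eta,\qquad \frac\alpha2W_2^2(\zeta,\eta)\leqslant\mathsf{KL}(\zeta,\eta)\leqslant\frac1{2\alpha}\int\Big|\nabla\log\frac{\mathrm d\zeta}{\mathrm d\eta}\Big|^2\mathrm d\zeta .$$
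- **(F4)** If in addition $\int\nabla f\,\mathrm d\eta=0$, then $\operatorname{Var}_\eta f\leqslant\frac1{2\alpha}\int|\nabla f|^2\mathrm d\eta$ [Cordero-Erausquin et al., 2004].

**Other notations** The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. All constants behind $C$, $\mathcal O$ and $\lesssim$ are absolute. For a symmetric $A\prec I$ we put $\gamma_A=\mathcal N(0,(I-A)^{-1})$, so that $\mathrm d\gamma_A/\mathrm d\gamma\propto e^{x^\top Ax/2}$.

Let $\mathcal C$ be the convex set of smooth, even, convex functions with $|\nabla\varphi(x)|\leqslant t|x|$. For $\varphi\in\mathcal C$ and laws $\eta,\eta'$ with second moments $\mathcal O(d)$,
$$0\leqslant\varphi(x)-\varphi(0)\leqslant\tfrac t2|x|^2,\qquad\Big|\int\varphi\,\mathrm d(\eta-\eta')\Big|\lesssim\sqrt\kappa\,W_2(\eta,\eta').\tag{4}$$
Also, for $\sigma\leqslant1$,
$$X\sim\text{const}\cdot e^{-\varphi}\mathcal N(z,\sigma^2I)\quad\Longrightarrow\quad\mathbb E|X|^2\leqslant d+|z|^2 .\tag{5}$$
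Indeed, the covariance is at most $\sigma^2I$ by (F3). Hence the mean is a 1-Lipschitz function of $z$, and it vanishes at $z=0$.

## 4 Main results

We impose two assumptions.

**Assumption 1.** *The initial law is $\gamma$, and the reference is the process of Section 3 with $t\leqslant t_0$, where $t_0>0$ is a small absolute constant.*

This asks only that $\sinh bT\gtrsim\mathtt v$, with no dependence on $d$.

**Assumption 2.** *The target is sub-Gaussian with variance proxy $\mathtt v^2$, that is, $\mu\in\mathcal S$ after rescaling.*

We now define the estimator. An *atom of size $M$* is a function
$$x\mapsto\log\Big(\frac1M\sum_{j=1}^Me^{x^\top A_jx/2-c_j}\Big),\qquad0\preceq A_j\preceq tI,\quad0\leqslant c_j\leqslant d .$$
Let $\Phi_M\subset\mathcal C$ consist of the convex combinations of at most $d^{16}$ atoms of size $M$, and let $\mu_n$ be the empirical measure. If $n\geqslant d^{100}$, take
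$$\widehat\varphi\in\operatorname*{argmax}_{\varphi\in\Phi_M}J_{\mu_n}(\varphi),\qquad M=\lfloor n/d^{23}\rfloor .\tag{6}$$
For smaller $n$, take $\widehat\varphi(x)=t|x|^2/4$.

**Theorem 1.** *Grant Assumptions 1 and 2. For all $d\geqslant2$ and $n\geqslant1$, the minimax risk $\mathcal R_n=\inf_{\widetilde\varphi}\sup_{\mu\in\mathcal S}\mathbb E\mathcal L_\mu(\widetilde\varphi)$ satisfies*
$$\Big(\frac{\sqrt\kappa}4-\sqrt{\log n}-2\sqrt{\log d}\Big)_+^2-\Delta\;\leqslant\;\mathcal R_n\;\leqslant\;\Big(\frac{\sqrt\kappa}4-\sqrt{\log n}+13\sqrt{\log d}\Big)_+^2+\Delta,$$
*where $\Delta=C(t^{1/50}\kappa+1/d)$. The estimator $\widehat\varphi$ attains the upper bound. The lower bound already holds for finite mixtures of non-degenerate Gaussians.*

If $\log d\ll\kappa\ll d$, the two bounds agree up to $o(\kappa)$, uniformly in $n$. If also $\kappa\ll d^{1/101}$, then $\Delta\to0$ and consistency itself has a sharp threshold. For every fixed $\varepsilon>0$,
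$$\mathcal R_n\to0\ \text{ if }\ \log n\geqslant(1+\varepsilon)\frac\kappa{16},\qquad\mathcal R_n\to\infty\ \text{ if }\ \log n\leqslant(1-\varepsilon)\frac\kappa{16}.$$
Equivalently, for fixed $\mathtt v$, the critical horizon for a given sample size is
$$bT_*=\frac14\log\frac{d\,\mathtt v^4}{16\log n}+o(1).$$
Only $\theta$ enters the proofs. The theorem therefore also covers entropic transport with cost $|x-y|^2/2$ and regularization $\epsilon$, where $\theta=\mathtt v/\epsilon$.

The class $\Phi_M$ is built from quadratic forms, although the target is arbitrary. The next theorem explains why this suffices.

**Theorem 2.** *Let $Y\sim\mu\in\mathcal S$ and let $t\in(0,1]$ be arbitrary. There are a random element $U$, jointly distributed with $Y$, and a $U$-measurable matrix $0\preceq\Sigma\preceq I$ such that, for all $s\in(0,t]$,*
$$\big\|\mathbb E[Y\,|\,X_s,U]-\sqrt s\,\Sigma X_s\big\|^2\lesssim t^{16/15}d,\qquad\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(X_s\,|\,U),\mathcal N(0,I+s\Sigma)\big)\lesssim s\,t^{16/15}d .$$

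Thus the law of $X_t$ is within $\mathcal O(t^{1/15}\kappa)$ of a mixture of centred Gaussians, while its divergence from every single Gaussian can be of order $\kappa$.

The Sinkhorn algorithm, stopped at any iteration, returns a potential of the form
$$\widetilde\varphi(x)=\log\sum_{i=1}^nw_ie^{\theta\langle x,Y_i\rangle},\qquad w_i>0.\tag{7}$$

**Theorem 3.** *Let $\mu=\gamma$ and $t\leqslant1$. Every estimator of the form (7), with arbitrary data-dependent weights, satisfies*
$$\mathbb E\mathcal L_\mu(\widetilde\varphi)\geqslant\frac\kappa4\Big(1-t-\sqrt{\frac{2\log n}{td}}\Big)_+^2 .$$

Suppose that $t\to0$ and $\log n\ll td=\sqrt{\kappa d}$. Then such an estimator has at least four times the worst-case risk of the data-free choice $t|x|^2/4$. For example, at $\kappa=\log^2d$ the estimator (6) is consistent with $d^{\mathcal O(\log d)}$ samples, while (7) needs more than $e^{\sqrt d}$.

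Our last result concerns the law $p_\mu$ of $X_t$. Up to scaling, it is the marginal of a diffusion model at the noising time $\tau$ given by $t=\mathtt v^2/(e^{2b\tau}-1)$.

**Theorem 4.** *For $t\leqslant t_0$, $d\geqslant2$ and $n\geqslant1$,*
$$\inf_{\widehat p}\sup_{\mu\in\mathcal S}\mathbb E\,\mathsf{KL}(p_\mu,\widehat p)=\Big(\frac\kappa{16}-\log n\Big)_++\mathcal O\big(t^{1/30}\kappa+\sqrt{\kappa\log d}+\log d\big).$$

These results are statistical, and we do not claim that (6) can be computed efficiently. We have not optimized the small powers of $t$ or the powers of $d$.

## 5 Proof sketch of Theorem 1

The steps below are numbered as in Appendix A.

**Step 1: reduction to a Gaussian mixture.** Theorem 2 lets us replace the target by a random matrix $0\preceq A\preceq tI$, at a cost of $o(\kappa)$.

**Step 2: curvature.** We shrink $A$ towards $tI/2$ by a factor $\lambda$. By (F4), the log-partition function has second derivative at most about $\kappa/8$ in $\lambda$. This is where the constant $1/16$ comes from.

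**Steps 3 and 4: solving the shrunken problem.** A backward kernel of the shrunken problem carries at most about $\lambda^2\kappa/16$ nats. Hence $M\approx e^{\lambda^2\kappa/16}$ sampled matrices reproduce its output law, and a damped Sinkhorn iteration finds an almost optimal potential in $\Phi_M$.

**Steps 5 and 6: extrapolation and estimation.** The suboptimality of a fixed potential is non-negative and semiconcave in $\lambda$. At $\lambda=1$ it is therefore at most $(1-\lambda)^2\kappa/16$. A net argument controls the estimation error.

**Step 7: lower bound.** A mixture of slightly more than $n$ Gaussians with random covariances shows that this loss is unavoidable.

## References

Anonymous. Sample complexity of Schrödinger potential estimation. Manuscript, 2025.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

D. Belomestny, A. Naumov, N. Puchkin, and D. Suchkov. Schrödinger bridge problem via empirical risk minimization. arXiv:2602.08374, 2026.

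G. Biroli, T. Bonnaire, V. De Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 15, 2024.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 1984.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory*, 66, 2020.

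T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39, 1993.

D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

A. Korotin, N. Gushchin, and E. Burnaev. Light Schrödinger bridge. *ICLR*, 2024.

C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34, 2014.

P. K. Leung, R. Okada, and S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.

G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

A. Mensch and G. Peyré. Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*, 2020.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

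M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2021.

A. Patarusau, N. Puchkin, and K. Yakovlev. On approximation and estimation of Schrödinger potentials in a low-dimensional data model. arXiv:2611.36333, 2026.

A.-A. Pooladian and J. Niles-Weed. Plug-in estimation of Schrödinger bridges. arXiv:2408.11686, 2024.

N. Puchkin, D. Suchkov, A. Naumov, and D. Belomestny. On accuracy of density estimation in generative models based on stochastic optimal control. arXiv:2506.03043, 2025.

N. Puchkin, D. Suchkov, A. Naumov, and D. Belomestny. Tight bounds for Schrödinger potential estimation in unpaired data translation. *ICLR*, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 53, 2025.

A. Wibisono, Y. Wu, and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.

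## A Proof of Theorem 1

**Step 1: reduction to a Gaussian mixture.** For a random matrix $0\preceq A\preceq tI$, put
$$G_A(\varphi)=-\int\varphi\,\mathrm d\gamma-\mathbb E\log\int e^{-\varphi}\mathrm d\gamma_A,\qquad G_A^*=\min\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(X\,|\,A),\gamma_A\big),$$
where the minimum is over couplings of $X\sim\gamma$ with $A$. The independent coupling gives $G_A^*\leqslant\kappa$, and (F1) gives $G_A(\varphi)\leqslant G_A^*$.

Apply (F2) with the cost $x^\top(tI-A)x/2$. The optimal conditional law is proportional to $e^{-\varphi^*}\gamma_A$, where $e^{\varphi^*(x)}=\mathbb E[w(A)e^{x^\top Ax/2}]$ for some positive integrable $w$. Hence $\varphi^*\in\mathcal C$ and $G_A^*=G_A(\varphi^*)=\max_{\mathcal C}G_A$.

Fix $\mu\in\mathcal S$ and let $A$ be the matrix provided by Lemma C.2. Put
$$D=A-\tfrac t2I,\qquad A_\lambda=\tfrac t2I+\lambda D,\qquad\delta_\lambda(\varphi)=G^*_{A_\lambda}-G_{A_\lambda}(\varphi)\quad(|\lambda|\leqslant1).$$
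By that lemma and (2),
$$\mathcal L_\mu(\varphi)\leqslant\delta_1(\varphi)+Ct^{1/50}\kappa\qquad\text{for all }\varphi\in\mathcal C.\tag{8}$$

**Step 2: curvature.** For $\varphi\in\mathcal C$ and $|\lambda|\leqslant2$, let
$$\Lambda_\varphi(\lambda)=\log\int e^{-\varphi+x^\top A_\lambda x/2}\mathrm d\gamma,\qquad\pi_\lambda=e^{-\varphi+x^\top A_\lambda x/2-\Lambda_\varphi(\lambda)}\gamma .$$
Both depend on $A$, but $\pi_0$ does not. The law $\pi_\lambda$ is even and satisfies (F3) with $\alpha=1-2t$. In particular its covariance is at most $I/(1-2t)$, and $\int|x|^4\mathrm d\pi_\lambda\lesssim d^2$. Since $|D|^2\leqslant\kappa/4$, fact (F4) gives
$$\Lambda_\varphi''(\lambda)=\operatorname{Var}_{\pi_\lambda}\big(x^\top Dx/2\big)\leqslant\frac{|D|^2}{2(1-2t)^2}\leqslant2a,\qquad a=\frac{\kappa}{16(1-2t)^2}.\tag{9}$$

**Step 3: soft covering.** Fix $\lambda\in[0,1]$ such that
$$\lambda\sqrt a+8\sqrt{\log d}\leqslant\sqrt{\log M}.\tag{10}$$
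Put $\beta=\lambda^2a$, $u=16\log d$, $H=(\sqrt\beta+\sqrt u)^2$ and $h=\log(\mathrm d\pi_\lambda/\mathrm d\pi_0)$. By (9), for $s\in[0,1]$,
$$\log\int e^{sh}\mathrm d\pi_\lambda=\Lambda_\varphi((1+s)\lambda)-(1+s)\Lambda_\varphi(\lambda)+s\Lambda_\varphi(0)\leqslant s(1+s)\beta .$$
Markov's inequality with $s=1\wedge\sqrt{u/\beta}$ yields
$$\pi_\lambda(h>H)\leqslant e^{-u}.\tag{11}$$

Let $\rho=\mathbb E\pi_\lambda$, and let $\widetilde\rho$ be the average of $\pi_\lambda$ over $M$ independent copies of $A$. We identify measures with their densities and split each $\pi_\lambda$ according to whether $h\leqslant H$. The first part is at most $e^H\pi_0$, so its average has pointwise variance at most $e^H\pi_0\rho/M$. Since (10) implies $\log M\geqslant H+2u$,
$$\mathbb E\int|\widetilde\rho-\rho|\leqslant2e^{-u}+\sqrt{e^H/M}\int\sqrt{\pi_0\rho}\leqslant3d^{-16}.$$
Fix a realization that satisfies this bound. By (4), the fourth moment bound and the Cauchy–Schwarz inequality,
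$$\Big|\int\phi\,\mathrm d(\rho-\widetilde\rho)\Big|\lesssim d^{-7}\qquad\text{for all }\phi\in\mathcal C.\tag{12}$$

Moreover, $\log(\mathrm d\widetilde\rho/\mathrm d\gamma)=\widetilde\varphi-\varphi+\text{const}$ for an atom $\widetilde\varphi$ of size $M$. Its matrices are the copies of $A_\lambda$, and its offsets are the corresponding values of $\Lambda_\varphi(\lambda)-\log\int e^{-\varphi}\mathrm d\gamma$. These are non-negative, and by Jensen's inequality they are at most $\frac12\int x^\top A_\lambda x\,\mathrm d\pi_\lambda\leqslant d$.

**Step 4: damped Sinkhorn iteration.** The functional $G_{A_\lambda}$ is concave. Its derivative at $\varphi$ in a direction $\phi$ is $\int\phi\,\mathrm d(\rho-\gamma)$. Along a segment in $\mathcal C$, its second derivative is minus an expected variance, which is $\mathcal O(d)$ by (F3).

Put $k(\varphi)=\mathsf{KL}(\widetilde\rho,\gamma)$. Then $\int(\widetilde\varphi-\varphi)\,\mathrm d(\widetilde\rho-\gamma)=k(\varphi)+\mathsf{KL}(\gamma,\widetilde\rho)\geqslant k(\varphi)$. With (12), this gives for $\omega\in[0,1]$
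$$G_{A_\lambda}\big((1-\omega)\varphi+\omega\widetilde\varphi\big)-G_{A_\lambda}(\varphi)\geqslant\omega\big(k(\varphi)-Cd^{-7}\big)-Cd\omega^2.\tag{13}$$
Let $\varphi^*$ be the maximizer of $G_{A_\lambda}$. Concavity, (12), (4) and (F3) give
$$\delta_\lambda(\varphi)\leqslant\int(\varphi^*-\varphi)\,\mathrm d(\rho-\gamma)\lesssim\sqrt{d\,k(\varphi)}+d^{-7}.\tag{14}$$

Start from the atom $\varphi=0$ and repeat the update in (13) $d^{16}$ times with $\omega=d^{-8}$. The total increase is at most $G^*_{A_\lambda}\leqslant d$. So one of the first $d^{16}$ iterates has $k(\varphi)\lesssim d^{-7}$. This iterate, denoted $\varphi^\circ$, belongs to $\Phi_M$, and $\delta_\lambda(\varphi^\circ)\lesssim d^{-3}$ by (14).

**Step 5: extrapolation.** The normalizing constant of $\gamma_{A_\lambda}$ cancels in $\delta_\lambda$, so
$$\delta_\lambda(\varphi)=\int\varphi\,\mathrm d\gamma+\mathbb E\Lambda_\varphi(\lambda)-\min_{\phi\in\mathcal C}\Big\{\int\phi\,\mathrm d\gamma+\mathbb E\Lambda_\phi(\lambda)\Big\}.$$
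The expression in braces is jointly convex in $(\phi,\lambda)$, so its minimum is convex in $\lambda$. By (9), the function $\delta_\lambda(\varphi)-a\lambda^2$ is concave on $[-1,1]$. Compare its values at $\lambda-d^{-2}$, $\lambda$ and $1$, and use $\delta_{\lambda-d^{-2}}\geqslant0$. For $\lambda\in[0,1]$ this gives
$$\delta_1(\varphi)\leqslant a(1-\lambda)^2+(1+d^2)\delta_\lambda(\varphi)+ad^{-2}.\tag{15}$$

If $n<d^{100}$, apply (15) with $\lambda=0$ and $\varphi=t|x|^2/4$, for which $\delta_0=0$. With (8), this proves the upper bound.

If $n\geqslant d^{100}$, then $\sqrt{\log M}\geqslant8\sqrt{\log d}$ and $\sqrt{\log M}\geqslant\sqrt{\log n}-5\sqrt{\log d}$. Take the largest $\lambda\leqslant1$ allowed by (10). Since $a=\kappa/16+\mathcal O(t\kappa)$, inequalities (8) and (15) yield
$$\mathcal L_\mu(\varphi^\circ)\leqslant\Big(\frac{\sqrt\kappa}4-\sqrt{\log n}+13\sqrt{\log d}\Big)_+^2+C\big(t^{1/50}\kappa+1/d\big).$$

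**Step 6: estimation error.** Put $l_\varphi(y)=\log\mathbb Ee^{\varphi(0)-\varphi(\theta y+Z)}$. By (4) and Jensen's inequality, $|l_\varphi(y)|\leqslant d+|y|^2$. If $|\varphi-\varphi'|\leqslant d^{-2}(1+|x|^2)$, then differentiating along the segment and using (5) gives $|l_\varphi-l_{\varphi'}|\leqslant d^{-2}(2+d+|y|^2)$.

The class $\Phi_M$ has $\mathcal O(Md^{18})$ parameters, each bounded by $d$. Discretizing them with mesh $d^{-C}$ gives a net of the above precision with log-cardinality $\mathcal O(Md^{18}\log d)$. Symmetrization, the maximal inequality for finite classes and $\mathbb E|Y|^4\lesssim d^2$ show that
$$\mathbb E\sup_{\Phi_M}|J_{\mu_n}-J_\mu|\lesssim d\sqrt{\frac{Md^{18}\log d}n}+\frac1d\lesssim\frac1d .\tag{16}$$
Hence $\mathbb E\mathcal L_\mu(\widehat\varphi)\leqslant\mathcal L_\mu(\varphi^\circ)+C/d$, which completes the upper bound.

**Step 7: lower bound.** Now let $M=nd^2$ and $a_0=\kappa/16$. We may assume that $\lambda:=\sqrt{\log M/a_0}<1$, since otherwise the claim is trivial. Let $\Sigma_1,\dots,\Sigma_M$ be diagonal matrices with independent entries uniform on $\{t,1\}$, and put
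$$\mu=\frac1M\sum_j\mathcal N(0,\Sigma_j)\in\mathcal S,\qquad\bar\mu=\mathbb E\mu=\big(\tfrac12\mathcal N(0,t)+\tfrac12\mathcal N(0,1)\big)^{\otimes d}.$$
Reveal to the statistician the index and the covariance of the component behind each observation. The posterior mean $\mu'$ of $\mu$ is then a mixture in which $\bar\mu$ has weight at least $1-d^{-2}$. Since $J_\mu$ is linear in $\mu$ and $V$ is convex, every estimator satisfies
$$\mathbb E\mathcal L_\mu(\widetilde\varphi)=\mathbb EV(\mu)-\mathbb EJ_{\mu'}(\widetilde\varphi)\geqslant\mathbb EV(\mu)-\mathbb EV(\mu')\geqslant\mathbb EV(\mu)-V(\bar\mu)-1/d.\tag{17}$$

Under $\bar\mu$, given a coordinate $x$ of $X_t$, the posterior log-odds of the two variances are $\mathcal O(t(1+x^2))$. Hence
$$\big\|\theta\,\mathbb E[Y\,|\,X_t]-\tfrac t2X_t\big\|^2\lesssim t^2\kappa.\tag{18}$$
Lemma C.1 with trivial $U$ and $A=tI/2$ gives $V(\bar\mu)\leqslant\mathsf{KL}(\gamma,\gamma_{tI/2})+Ct\kappa=a_0+\mathcal O(t\kappa)$.

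It remains to bound $V(\mu)$ from below. Write $\mathcal N(0,I+t\Sigma_j)=\gamma_{A_j}$, and put $D_j=A_j-tI/2$ and $q_j(x)=(x^\top D_jx-\operatorname{tr}D_j)/2$. The diagonal entries of $D_j$ are $\pm t/2+\mathcal O(t^2)$. Therefore
$$\log\int e^{\lambda q_j}\mathrm d\gamma=\lambda^2a_0(1+\mathcal O(t)),\qquad\int\max_jq_j\,\mathrm d\gamma\leqslant\frac1\lambda\log\sum_j\int e^{\lambda q_j}\mathrm d\gamma\leqslant2\lambda a_0(1+Ct).$$
Take $\varphi=t|x|^2/4+(1-\lambda)\max_jq_j$. By Jensen's inequality, the average of $\log\mathbb Ee^{-\varphi(\theta y+Z)}$ over $y\sim\mathcal N(0,\Sigma_j)$ is at most
$$\log\int e^{-\varphi}\mathrm d\gamma_{A_j}\leqslant\tfrac12\log\det(I-A_j)+\tfrac12\operatorname{tr}D_j+\log\int e^{\lambda q_j}\mathrm d\gamma .$$
The first two terms on the right sum to $-\mathsf{KL}(\gamma,\gamma_{A_j})-td/4$, and $\mathbb E\,\mathsf{KL}(\gamma,\gamma_{A_j})=2a_0+\mathcal O(t\kappa)$. Consequently,
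$$\mathbb EV(\mu)\geqslant\mathbb EJ_\mu(\varphi)\geqslant2a_0-2\lambda(1-\lambda)a_0-\lambda^2a_0-Ct\kappa=a_0+\big(\sqrt{a_0}-\sqrt{\log M}\big)^2-Ct\kappa .$$
Substituting both bounds into (17) finishes the proof. $\square$

## B Gaussian structure of sub-Gaussian laws

Throughout this section $Y\sim\mu\in\mathcal S$, $U$ is jointly distributed with $Y$, and $S=I(Y;U)$. A *replica at level $s$* is a draw $Y'$ from the law of $Y$ given $(X_s,U)$, conditionally independent of $Y$. The first lemma shows that a replica reveals only about $s^2d$ nats on $Y$, whereas $X_s$ can reveal about $sd/2$.

**Lemma B.1.** *For every $s\geqslant0$:*

(a) $\|\mathbb E[Y\,|\,X_s,U]\|^2\leqslant sd+2S$;

(b) *the eigenvalues $\lambda_i$ of $\mathbb E[YY^\top|\,U]$ satisfy* $\mathbb E\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i)\leqslant2S$;

(c) $I(Y;Y'\,|\,U)\leqslant s(sd+2S)$.

The second lemma shows that a few replicas nevertheless determine the conditional mean of any function of $X_s$.

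**Lemma B.2.** *Let $Y'_1,\dots,Y'_r$ be replicas at level $s$, generated independently given $(Y,U)$, and put $U^+=(U,Y'_1,\dots,Y'_r)$. Then $I(Y;U^+)\leqslant S+rs(sd+2S)$. Moreover, for every vector-valued $F=F(X_s,U)$ in $L_2$, the function $f=\mathbb E[F\,|\,Y,U]$ satisfies*
$$\|f-\mathbb E[f\,|\,U^+]\|\leqslant r^{-1/4}\|F\|.$$

### B.1 Proof of Lemma B.1

Fact (F1) with linear test functions gives $|\int y\,\mathrm d\zeta|^2\leqslant2\mathsf{KL}(\zeta,\mu)$ for every law $\zeta$. Since $I(Y;X_s,U)\leqslant S+sd/2$, part (a) follows.

For $0\preceq B\prec I$ we have
$$\mathbb Ee^{Y^\top BY/2}=\mathbb Ee^{\langle B^{1/2}Z,Y\rangle}\leqslant\mathbb Ee^{Z^\top BZ/2}=\det(I-B)^{-1/2}.$$
Apply (F1) to the law $\mu_U$ of $Y$ given $U$. Choose $B$ with the eigenvectors of $\mathbb E[YY^\top|\,U]$ and the eigenvalues $(1-1/\lambda_i)_+$. Averaging over $U$ gives (b).

For (c), let $k(x,y)=e^{\sqrt s\langle x,y\rangle-s|y|^2/2}$ and $\ell(x)=\int k(x,y)\mu_U(\mathrm dy)$. Given $U$, the triple $(X_s,Y,Y')$ has density $k(x,y)k(x,y')/\ell(x)$ with respect to $\gamma\otimes\mu_U\otimes\mu_U$. Compare it with the probability density
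$$k(x,y+y')=k(x,y)k(x,y')e^{-s\langle y,y'\rangle},$$
under which $(y,y')$ has law $\mu_U\otimes\mu_U$. By data processing,
$$I(Y;Y'\,|\,U)\leqslant s\,\mathbb E\langle Y,Y'\rangle-\mathbb E\log\ell(X_s)\leqslant s\,\|\mathbb E[Y\,|\,X_s,U]\|^2,$$
because $\mathbb E\log\ell(X_s)$ is an average of KL divergences. Now use (a). $\square$

### B.2 Proof of Lemma B.2

Conditional independence gives $I(Y;U^+\,|\,U)\leqslant rI(Y;Y'\,|\,U)$, which proves the first claim.

Let $P:L_2(X_s,U)\to L_2(Y,U)$ be conditional expectation. Then $\mathbb E[w(Y'_i,U)\,|\,Y,U]=PP^*w$. Take $w=(PP^*+\varepsilon)^{-1}PF$ with $\varepsilon=r^{-1/2}$. We have $f-PP^*w=\varepsilon w$, and spectral calculus gives $\|w\|^2\leqslant\|F\|^2/(4\varepsilon)$. Since $(Y'_i,U)$ has the law of $(Y,U)$,
$$\Big\|f-\frac1r\sum_iw(Y'_i,U)\Big\|^2\leqslant\Big(\varepsilon^2+\frac1r\Big)\|w\|^2\leqslant\frac{\|F\|^2}{2\sqrt r}.$$
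The average on the left is $U^+$-measurable, so the second claim follows. $\square$

### B.3 Proof of Theorem 2

Let $K=\lfloor(4t)^{-1/15}\rfloor$. If $K<2$, then $t$ is bounded below and the theorem holds with trivial $U$ and $\Sigma=0$. So assume $K\geqslant2$, and put $t'=K^2t\leqslant1$.

**Step 1: choice of $U$.** Let $U_0$ be trivial and let $U_{j+1}=U_j^+$, using $r=K^8$ replicas at level $t'$. By Lemma B.2 and induction,
$$I(Y;U_j)\leqslant2jK^{12}t^2d\leqslant\frac{td}{2K^2},\qquad j\leqslant K .$$
By Lemma B.1(a), the non-decreasing numbers $E_j=\|\mathbb E[Y\,|\,X_t,U_j]\|^2$ lie in $[0,2td]$. Choose $j<K$ with $E_{j+1}-E_j\leqslant2td/K$. Put $U=U_{j+1}$, $S=I(Y;U)$, $E=E_j$ and $Q=\mathbb E[YY^\top|\,U]$. Let $\Sigma$ be obtained from $Q$ by replacing each eigenvalue $\lambda$ with $\lambda\wedge1$.

**Step 2: Hermite expansion.** Let $g(x)=\mathbb E[Y\,|\,X_t=x,U_j]$. Conditionally on $(Y,U)$, expand it in Hermite polynomials of the noise:
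$$g(\sqrt t\,Y+Z)=g_0+g_1Z+\sum_{k\geqslant2}g_k(Z).$$
The squared norms of these terms sum to $E$. The matrix $g_1$ is a Gaussian average of the Jacobian of $g$, which is $\sqrt t$ times a conditional covariance. Hence $g_1\succeq0$.

Let $X'=\sqrt{t'}\,Y+Z'$ with fresh noise $Z'$, and let $F(x')=\mathbb E_Z\,g(x'/K+\sqrt{1-K^{-2}}\,Z)$. By Mehler's formula,
$$F(X')=g_0+\frac{g_1Z'}K+\sum_{k\geqslant2}K^{-k}g_k(Z').$$
Thus $g_0=\mathbb E[F(X')\,|\,Y,U_j]$ and $g_1=\mathbb E[K\nabla F(X')\,|\,Y,U_j]$. Also $\|F(X')\|^2\leqslant E$, and $\|K\nabla F(X')\|^2\leqslant E$ because $kK^{2-2k}\leqslant1$ for $k\geqslant1$.

Put $\bar g=\mathbb E[g_0\,|\,U]$ and $B=\mathbb E[g_1\,|\,U]\succeq0$. Lemma B.2, applied to $F$ and to $K\nabla F$, gives
$$F(X')=\bar g+\frac{BZ'}K+R,\qquad\|R\|\leqslant\frac{3\sqrt E}{K^2},\qquad\|\bar g\|,\|B\|\leqslant\sqrt E .\tag{19}$$

**Step 3: only the linear term contributes.** Let $m'=\mathbb E[Y\,|\,X',U]$. Then
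$$E=\mathbb E\langle Y,g(X_t)\rangle=\mathbb E\langle Y,F(X')\rangle=\mathbb E\langle m',F(X')\rangle .$$
By Lemma B.1(a), $\|\mathbb E[Y\,|\,U]\|\leqslant\sqrt{td}/K$ and $\|m'\|\leqslant K\sqrt{2td}$. So the terms $\bar g$ and $R$ in (19) contribute $\mathcal O(\sqrt{tdE}/K)$.

For the linear term, substitute $Z'=X'-\sqrt{t'}\,Y$ to get
$$\mathbb E\langle m',BZ'\rangle=\sqrt{t'}\,\mathbb E(Y-m')^\top B(Y-m')\leqslant\sqrt{t'}\,\mathbb E\operatorname{tr}\big(BQ(I+t'Q)^{-1}\big).$$
The inequality holds because $B\succeq0$ is $U$-measurable, so $m'$ does at least as well as the linear estimate $\sqrt{t'}\,Q(I+t'Q)^{-1}X'$.

For an eigenvalue $\lambda$ of $Q$ we have $\lambda/(1+t'\lambda)\leqslant(\lambda\wedge1)+(\lambda\wedge t'^{-1}-1)_+$. For $\lambda>1$,
$$(\lambda\wedge t'^{-1}-1)^2\leqslant\frac2{t'}(\lambda-1-\log\lambda).$$
Lemma B.1(b) then gives $\|Q(I+t'Q)^{-1}\|\leqslant\|\Sigma\|+2\sqrt{S/t'}$. Collecting the three terms and using the Cauchy–Schwarz inequality, we obtain
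$$E\leqslant\sqrt E\,\Big(\sqrt t\,\|\Sigma\|+\frac{C\sqrt{td}}K\Big),\qquad\text{and hence}\qquad E_{j+1}\leqslant t\|\Sigma\|^2+\frac{Ctd}K .$$

**Step 4: conclusion.** Write $m_s=\mathbb E[Y\,|\,X_s,U]$. Since $\operatorname{tr}(\Sigma Q)\geqslant|\Sigma|^2$,
$$\|m_t-\sqrt t\,\Sigma X_t\|^2\leqslant E_{j+1}-2t\,\mathbb E\operatorname{tr}(\Sigma Q)+t\|\Sigma\|^2+t^2d\lesssim t^{16/15}d .$$
For $s<t$, realize $X_s$ as $\sqrt{s/t}\,X_t$ plus independent noise. Then
$$\mathbb E[m_t-\sqrt t\,\Sigma X_t\,|\,X_s,U]=m_s-\sqrt s\,\Sigma X_s-(t-s)\Sigma m_s .$$
The last term has squared norm at most $t^2d$, which proves the first claim.

Finally, write $\mathcal N(0,I+s\Sigma)=\gamma_{A(s)}$ with $A(s)=s\Sigma(I+s\Sigma)^{-1}$. This matrix differs from $s\Sigma$ by at most $s^2$ in operator norm. The log-density of $\mathrm{Law}(X_s\,|\,U)$ with respect to $\gamma$ has gradient $\sqrt s\,m_s$. So its expected Fisher information relative to $\gamma_{A(s)}$ is
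$$\mathcal I_s=\|\sqrt s\,m_s-A(s)X_s\|^2\lesssim s\,t^{16/15}d.\tag{20}$$
The second claim follows from (F3). $\square$

## C Comparison with Gaussian mixtures

This section transfers Theorem 2 to the Schrödinger problem. The functionals $G_A$ and $G_A^*$ were defined in Step 1 of Appendix A.

**Lemma C.1.** *Let $U$ be jointly distributed with $Y\sim\mu\in\mathcal S$, let $0\preceq A\preceq tI$ be $U$-measurable, and put $\mathcal I=\|\theta\,\mathbb E[Y\,|\,X_t,U]-AX_t\|^2$. Then*
$$V(\mu)\leqslant G_A^*+C\big(\sqrt{\kappa\mathcal I}+\mathcal I+t\kappa\big).$$

**Lemma C.2.** *For every $\mu\in\mathcal S$ there is a random matrix $0\preceq A\preceq tI$ such that*
$$V(\mu)\leqslant G_A^*+Ct^{1/50}\kappa,\qquad J_\mu(\varphi)\geqslant G_A(\varphi)-Ct^{1/50}\kappa\quad\text{for all }\varphi\in\mathcal C.$$

### C.1 Proof of Lemma C.1

Let $\eta_A$ be the conditional law attaining $G_A^*$, and let $p_U=\mathrm{Law}(X_t\,|\,U)$. Given $U$, couple $X\sim\eta_A$ with $X_t$ optimally for $W_2$, with $X$ independent of $Y$ given $(X_t,U)$. Then $X\sim\gamma$. Applying (F3) to $\gamma_A$ and using the triangle inequality gives $\|X-X_t\|^2\lesssim\kappa+\mathcal I$.

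By data processing,
$$I(X;Y)\leqslant I(X;U)+I(X_t;Y\,|\,U)=\mathbb E\,\mathsf{KL}(\eta_A,\gamma)+\tfrac t2\mathbb E|Y|^2-\mathbb E\,\mathsf{KL}(p_U,\gamma).$$
Moreover,
$$\theta\,\mathbb E\langle X,Y\rangle=t\,\mathbb E|Y|^2+\mathbb E\big\langle X-X_t,\theta\,\mathbb E[Y\,|\,X_t,U]\big\rangle .$$
Up to an error of $\sqrt{\mathcal I}\,\|X-X_t\|+t\|X-X_t\|^2$, the last term equals $\frac12\mathbb E[X^\top AX-X_t^\top AX_t]$. Substituting into (1) gives
$$V(\mu)\leqslant\mathbb E\,\mathsf{KL}(\eta_A,\gamma_A)-\mathbb E\,\mathsf{KL}(p_U,\gamma_A)+C\big(\sqrt{\kappa\mathcal I}+\mathcal I+t\kappa\big).$$
Dropping the negative term proves the lemma. $\square$

### C.2 Proof of Lemma C.2

Put $K=t^{-1/100}$ and $t'=K^2t$. Apply Theorem 2 with $t'$ in place of $t$, and take $A=A(t)$. By (20),
$$\mathcal I_t\lesssim t^{1/25}\kappa,\qquad\mathcal I_{t'}\lesssim K^2t^{1/25}\kappa .$$
The first claim now follows from Lemma C.1.

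For the second, let $F(x')=\log\mathbb E\exp\{-\varphi(x'/K+\sqrt{1-K^{-2}}\,Z)\}$. This function is concave by Prékopa's theorem, and (5) gives
$$|\nabla F(x')|^2\leqslant t^2K^{-2}(d+|x'|^2).\tag{21}$$
For any laws $\zeta$ and $\eta$, concavity gives
$$\int F\,\mathrm d\zeta-\int F\,\mathrm d\eta\leqslant\Big(\int|\nabla F|^2\mathrm d\eta\Big)^{1/2}W_2(\zeta,\eta).\tag{22}$$
If $\eta$ is Gaussian with identity covariance, then (22), (F3) and (F1) yield
$$\log\int e^F\mathrm d\eta\leqslant\int F\,\mathrm d\eta+\frac12\int|\nabla F|^2\mathrm d\eta,$$
as in Bobkov and Götze [1999]. Apply this to the law of $X_{t'}$ given $Y$. By (21),
$$\int\log\mathbb Ee^{-\varphi(\theta y+Z)}\mu(\mathrm dy)=\mathbb E\log\mathbb E\big[e^{F(X_{t'})}\,\big|\,Y\big]\leqslant\mathbb EF(X_{t'})+\frac{C\kappa}{K^2}.$$

Let $X''$ have law $\mathcal N(0,I+t'\Sigma)$ given $U$. By (21), (22) and (F3),
$$\mathbb EF(X_{t'})\leqslant\mathbb EF(X'')+\frac{C\sqrt{\kappa\,\mathcal I_{t'}}}K\leqslant\mathbb EF(X'')+Ct^{1/50}\kappa .$$
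Given $U$, the vector $X''/K+\sqrt{1-K^{-2}}\,Z$ has law $\gamma_A$. Jensen's inequality therefore gives $\mathbb EF(X'')\leqslant\mathbb E\log\int e^{-\varphi}\mathrm d\gamma_A$. Since $K^{-2}=t^{1/50}$, the claim follows. $\square$

## D Sinkhorn estimators and diffusion models

### D.1 Proof of Theorem 3

By (F2), $\pi^*$ is the Gaussian coupling with coordinatewise correlation $r\in(0,1)$, where $r/(1-r^2)=\theta$. In particular $r\geqslant\theta(1-t)$.

Let $(X,Y)\sim\pi^*$ be independent of the sample, and replace $X$ with $(1+s)X$ for some $s\geqslant0$. The KL divergence to the law of $(X_t,Y)$ changes by
$$(s+s^2/2)d-d\log(1+s)-s\theta rd\leqslant s^2d-s\theta rd .$$
For a function of the form (7), $\widetilde\varphi((1+s)x)-\widetilde\varphi(x)\leqslant s\theta\max_i\langle x,Y_i\rangle$. Also $\mathbb E\max_i\langle X,Y_i\rangle\leqslant\sqrt{2d\log n}$.

Apply (F1) to the inner expectation in (2), with $\zeta$ the law of $(1+s)X$ given $Y=y$. This gives
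$$\mathbb EJ_\mu(\widetilde\varphi)\leqslant V(\mu)+s\theta\sqrt{2d\log n}+s^2d-s\theta rd .$$
Optimizing over $s\geqslant0$ yields $\mathbb E\mathcal L_\mu(\widetilde\varphi)\geqslant\theta^2(rd-\sqrt{2d\log n})_+^2/(4d)$, which implies the claim. $\square$

### D.2 Proof of Theorem 4

**Step 1: upper bound.** Take $\Sigma$ from Theorem 2, and put $A=A(t)$ and $\rho=\mathbb E\gamma_A$. By (20), (F3) and convexity, both $\mathsf{KL}(p_\mu,\rho)$ and $W_2^2(p_\mu,\rho)$ are $\mathcal O(t^{1/15}\kappa)$. The log-density of $\rho$ with respect to $\gamma$ lies in $\mathcal C$. For any $\widetilde\rho$ with the same property, (4) gives
$$\mathsf{KL}(p_\mu,\widetilde\rho)=\mathsf{KL}(p_\mu,\rho)+\int\log\frac\rho{\widetilde\rho}\,\mathrm d(p_\mu-\rho)+\mathsf{KL}(\rho,\widetilde\rho)\leqslant\mathsf{KL}(\rho,\widetilde\rho)+Ct^{1/30}\kappa .\tag{23}$$

We use the notation of Steps 2 and 3 of Appendix A with $\varphi=0$ and $\lambda=1$. Note that (11) does not require (10). If $n<d^{100}$, output $\pi_0$; then $\mathsf{KL}(\rho,\pi_0)\leqslant a$ by (9) and convexity.

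Otherwise let $M=\lfloor n/d^{23}\rfloor$. Let $\widetilde\rho$ be the equal mixture of $\pi_0$ and the average of $M$ independent copies of $\gamma_A$. Put $\rho_1=\mathbb E[\pi_1\mathbb 1\{h\leqslant H\}]$ and $L=(H+u-\log M)_+$. At each point there are two cases.

- If $\rho_1\leqslant e^L\pi_0$, then $\widetilde\rho\geqslant e^{-L}\rho_1/2$.
- If $\rho_1>e^L\pi_0$, the average of the truncated densities has mean $\rho_1$ and variance at most $e^{-u}\rho_1^2$. Hence $\widetilde\rho\geqslant\rho_1/4$ with probability at least $1-4e^{-u}$.

By (11), $\rho_1\geqslant\rho/2$ outside a set of $\rho$-measure $2e^{-u}$. So for $x\sim\rho$ we have $\log(\rho/\widetilde\rho)\leqslant L+\log8$ with probability at least $1-6e^{-u}$. In all cases, $\log(\rho/\widetilde\rho)\leqslant\log(2\rho/\pi_0)\lesssim d+|x|^2$. Therefore some realization satisfies
$$\mathsf{KL}(\rho,\widetilde\rho)\leqslant L+C\leqslant(\kappa/16-\log n)_++C\big(t\kappa+\sqrt{\kappa\log d}+\log d\big).$$

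The log-density of $\widetilde\rho$ is an atom of size $2M$. Let $\widehat p$ maximize the likelihood of the noised sample $\theta Y_i+Z_i$ among probability measures with such log-densities. The net argument behind (16) bounds its expected excess risk by $C/d$. Together with (23), this proves the upper bound.

**Step 2: lower bound.** Use the prior from Step 7 of Appendix A, with $M=nd^2$, and put $\mathcal H(\mu)=\mathsf{KL}(p_\mu,\gamma)$. This functional is convex and at most $d$. The Bayes estimator under KL loss is $p_{\mu'}$, and its risk is
$$\mathbb E\mathcal H(\mu)-\mathbb E\mathcal H(\mu')\geqslant\mathbb E\mathcal H(\mu)-\mathcal H(\bar\mu)-1/d .$$
The index of the component carries at most $\log M$ nats, so
$$\mathbb E\mathcal H(\mu)\geqslant\mathbb E\,\mathsf{KL}(\gamma_{A_1},\gamma)-\log M=\kappa/8-\log M+\mathcal O(t\kappa).$$
By (18) and (F3),
$$\mathcal H(\bar\mu)=\mathsf{KL}(p_{\bar\mu},\gamma_{tI/2})+\tfrac t4\mathbb E|X_t|^2+\tfrac d2\log(1-t/2)=\kappa/16+\mathcal O(t\kappa).$$
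The risk is therefore at least $\kappa/16-\log n-\mathcal O(t\kappa+\log d)$, and it is non-negative. $\square$
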